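# When the obstacle replaces the growth condition: two integral tests for nondegenerate Hamilton-Jacobi-Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the growth condition can be removed from the uniqueness theorem for the Hamilton-Jacobi-Bellman obstacle problem of recursive optimal control. The data are Lipschitz, and the eigenvalues of $\sigma\sigma^T$ lie between constant multiples of $(1+|x|)^{2\gamma}$ and $\kappa(|x|)(1+|x|)^{2\gamma}$, where $\gamma<1$ and $\kappa\ge1$ is nondecreasing. We show that the value function is the only continuous viscosity solution, for all such data, if and only if $\int^\infty dr/(r\kappa(r))=\infty$. When the drift and the volatility do not depend on time and the dimension is at least two, the necessary and sufficient condition becomes $\int^\infty dr/(r\sqrt{\kappa(r)})=\infty$.

**Keywords:** Reflected backward stochastic differential equation, Obstacle problem, Viscosity solution, Widder's theorem, Ellipticity ratio.

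**AMS subject classification:** 93E20, 49L25, 35K15, 35A02

## 1. Introduction.

El Karoui, Kapoudjian, Pardoux, Peng and Quenez [5] introduced reflected backward stochastic differential equations (BSDE) and used them to represent solutions of parabolic obstacle problems. Wu and Yu [17] then let a controller act on the drift $b$, the volatility $\sigma$ and the generator. For Lipschitz data they proved that the value function is the only viscosity solution of polynomial growth of the corresponding Hamilton-Jacobi-Bellman (HJB) obstacle problem. Their uniqueness argument comes from Barles, Buckdahn and Pardoux [3], where growth of order $\exp(A\log^2|x|)$ is allowed.

Without an obstacle, some growth condition is needed even for the heat equation (Tychonoff [15], Täcklind [14]). Widder [16] discovered, however, that a bound from below is enough. His theorem was extended to linear equations with variable coefficients by Aronson and Besala [2] and Aronson [1], and Murata [13] found equations for which it fails. For a recent nonlinear result, on porous medium equations, see [7]. The work closest to ours is that of Ishige and Murata [8]. For linear equations in divergence form, they combine a Harnack principle in a fixed intrinsic metric with an estimate of Täcklind type.

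A solution of the problem of Wu and Yu lies above the obstacle, so it comes with a bound from below. This suggests our question: *does the obstacle make the growth condition unnecessary?*

The answer depends on the ellipticity ratio. Assume the Lipschitz conditions of [17]. Suppose that the eigenvalues of $\sigma\sigma^T$ lie between constant multiples of $(1+|x|)^{2\gamma}$ and $\kappa(|x|)(1+|x|)^{2\gamma}$, where $\gamma<1$ and $\kappa\geq 1$ is nondecreasing. Put
$$I_1(\kappa)=\int_1^\infty\frac{dr}{r\,\kappa(r)},\qquad I_2(\kappa)=\int_1^\infty\frac{dr}{r\sqrt{\kappa(r)}}.$$
We prove that every such problem has exactly one continuous viscosity solution if and only if $I_1(\kappa)=\infty$. If $b$ and $\sigma$ do not depend on time, the weaker condition $I_2(\kappa)=\infty$ suffices, and in dimension at least two it is also necessary. So the critical ratio is $\log|x|$ in general and $\log^2|x|$ for time-independent dynamics. To our knowledge both tests are new even for linear equations.

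For the first test we follow the scheme of [8], but we need a Harnack inequality whose constant does not depend on the ratio. The second test needs another idea. We compare the solution with itself at two different times, which plays the role of conservation of energy. The counterexamples are linear and uncontrolled.

The tests are sharp for classes of equations; a single equation may have a unique solution although the integral converges. We do not treat degenerate $\sigma$, the case $\gamma=1$, or the sharpness of the second test in dimension one.

Section 2 states the Harnack inequality. In Section 3 we recall the control problem and prove the two uniqueness theorems. Section 4 contains the counterexamples and the final statement. The proof of the Harnack inequality is in the Appendix.

## 2. Preliminary results on parabolic inequalities

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $B_\rho(x)$ be the closed ball in $\mathbb R^n$, and $B_R=B_R(0)$. Let $U$ be a compact subset of a Euclidean space. Given $b$ and $\sigma$ on $[0,T]\times\mathbb R^n\times U$, with values in $\mathbb R^n$ and $\mathbb R^{n\times d}$, set
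$$a=\sigma\sigma^T,\qquad \mathcal L^v\varphi=\tfrac12Tr\big(a(t,x,v)D^2\varphi\big)+b(t,x,v)\cdot D\varphi .$$
The function $\kappa:[0,\infty)\to[1,\infty)$ is always nondecreasing.

Differential inequalities are meant in the viscosity sense [4], for $0<t<T$. They remain valid at an extremum that is taken only over $\{t\ge t_*\}$ and is attained at $t=t_*>0$. To see this, make the extremum strict and penalize with $\varepsilon/(t-t_*)$. We use this without further mention.

In this section we assume:

(H2.1) $b$ and $\sigma$ are continuous, and Lipschitz in $x$ with a constant $L$.

(H2.2) $I\le a(t,x,v)\le\kappa(|x|)I$.

(H2.3) $V\in C([0,T]\times\mathbb R^n)$ and $V\ge1$. For some $N\ge1$ we have $V(T,x)\le N\langle x\rangle^N$ and
$$-V_t\ge\mathcal L^vV-L|\sigma^TDV|-NV\quad\text{for every }v\in U,\tag{2.1}$$
$$-V_t\le\sup_{v\in U}\{\mathcal L^vV+L|\sigma^TDV|\}+NV\quad\text{on }\{V>N\langle x\rangle^N\}.\tag{2.2}$$

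The letters $C$ and $c$ denote positive constants independent of $R$ and $\kappa$. "Large $R$" means that $R$ exceeds such a constant.

**Proposition 2.1** *Assume (H2.1)–(H2.3). Let $R$ be large and $\kappa(6R)\le R^{1/4}$. Then for $x,y\in B_R$ and $0<s<t\le T$ with $t-s\ge1/R$,*
$$\log V(t,x)\le\log V(s,y)+C\left(\frac{|x-y|^2}{t-s}+R^2(t-s)\right).\tag{2.3}$$

The proof is in the Appendix. Taking $(s,y)=(t_0/4,0)$ gives a growth bound.

**Corollary 2.2** *Assume (H2.1)–(H2.3) and fix $t_0\in(0,T)$. There is $C_0\ge1$, depending also on $V$ and $t_0$, such that for all large $R$ with $\kappa(6R)\le R^{1/4}$,*
$$\log V\le C_0R^2\quad\text{on }[t_0/2,T]\times B_R.\tag{2.4}$$

## 3. Formulation of the problem and uniqueness without growth conditions

Let $W$ be a $d$-dimensional Brownian motion. For a predictable control $v(\cdot)$ with values in $U$, consider
$$dX_s=b(s,X_s,v_s)ds+\sigma(s,X_s,v_s)dW_s,\qquad X_t=x,$$
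together with the reflected BSDE
$$Y_s=\Phi(X_T)+\int_s^Tg(r,X_r,Y_r,Z_r,v_r)dr+K_T-K_s-\int_s^TZ_rdW_r .$$
Here $Y_s\ge h(s,X_s)$, and the continuous increasing process $K$ grows only when equality holds. The value function is $u(t,x)=\operatorname{ess\,sup}_{v(\cdot)}Y_t$. The HJB obstacle problem is
$$\begin{cases}\min\Big(u-h,\ -u_t-\sup_{v\in U}\{\mathcal L^vu+g(t,x,u,\sigma^TDu,v)\}\Big)=0,\\ u(T,x)=\Phi(x).\end{cases}\tag{3.1}$$
By a *solution* of (3.1) we mean a viscosity solution in $C([0,T]\times\mathbb R^n)$. Nothing is required at infinity. Our assumptions are:

(H3.1) $b,\sigma,g,h$ are continuous in $t$. The functions $b,\sigma,g,h,\Phi$ are Lipschitz in their other variables, with a constant $L$ independent of $t$. Also $h(T,\cdot)\le\Phi$.

(H3.2) For a given $\gamma<1$ and some constant $\nu\ge1$,
$$\nu^{-1}\langle x\rangle^{2\gamma}I\le a(t,x,v)\le\nu\,\kappa(|x|)\langle x\rangle^{2\gamma}I .$$

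We use two results of Wu and Yu. The second is local and involves no growth condition.

**Proposition 3.1** ([17], Theorem 4.6 and Lemma 4.8) *Assume (H3.1). The value function is a solution of (3.1). If $u_1,u_2$ are solutions, then $\bar w=u_1-u_2$ satisfies*
$$-\bar w_t\le\sup_{v\in U}\{\mathcal L^v\bar w+L\bar w+L|\sigma^TD\bar w|\}\quad\text{on }\{\bar w>0\}.$$

We first remove the exponent $\gamma$. Under a smooth change of variables $\tilde x=\Xi(x)$, the expressions $\mathcal L^v\varphi$ and $\sigma^TD\varphi$ keep their form, with the new coefficients
$$\tilde\sigma=(D\Xi)\sigma,\qquad\tilde b=\mathcal L^v\Xi .$$

**Lemma 3.2** *Let $\Xi(x)=c_0\langle x\rangle^{-\gamma}x$ with $c_0>0$, and define $\tilde\kappa$ by $\tilde\kappa(|\Xi(x)|)=\kappa(|x|)$.*

*(i) Both $\Xi$ and $\Xi^{-1}$ preserve (H2.1), with a new constant, and preserve independence of time.*

*(ii) (H3.2) holds with $(\gamma,\kappa)$ if and only if it holds in the new variable with $(0,\tilde\kappa)$.*

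*(iii) For $j=1,2$, $I_j(\kappa)=\infty$ if and only if $I_j(\tilde\kappa)=\infty$.*

**Proof:** Put $q=1-\gamma>0$. The map $\Xi$ is a diffeomorphism, and $\langle\Xi(x)\rangle$ is comparable to $\langle x\rangle^q$. All singular values of $D\Xi$ are comparable to $c_0\langle x\rangle^{q-1}$, and $|D^j\Xi|\le C\langle x\rangle^{q-j}$ for $j=2,3$. By the chain rule, $\Xi^{-1}$ has the same properties with exponent $1/q$.

Since $|b|+|\sigma|\le C\langle x\rangle$, the $x$-derivatives of $(D\Xi)\sigma$ and $\mathcal L^v\Xi$ are $O(\langle x\rangle^{q-1})$. Hence their $\tilde x$-derivatives are bounded. The same argument applies to $\Xi^{-1}$, which proves (i). Part (ii) follows from $\tilde a=(D\Xi)a(D\Xi)^T$. Part (iii) holds because $d\log|\Xi|/d\log|x|\to q$ as $|x|\to\infty$. $\square$

**Lemma 3.3** *Assume (H3.1) and (H3.2). Let $u_1,u_2$ be solutions of (3.1), and put $w=e^{L(t-T)}(u_1-u_2)$. After a change of variables as in Lemma 3.2, (H2.1)–(H2.3) hold for some function $V\ge w$, with a constant multiple of $\tilde\kappa$ in place of $\kappa$. Moreover $w(T,\cdot)=0$ and*
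$$-w_t\le\sup_{v\in U}\{\mathcal L^vw+L|\sigma^TDw|\}\quad\text{on }\{w>0\}.\tag{3.2}$$

**Proof:** Proposition 3.1 gives (3.2). Choose $A$ with $|h|+|\Phi|\le(A-1)\langle x\rangle$, and set $V=u_1+A\langle x\rangle$. Because $u_1\ge h$ and $u_2\ge h$, we have $V\ge\langle x\rangle$ and $V\ge w$. This is where the obstacle is used.

It follows that
$$|u_1|+|g(t,x,0,0,v)|+|\mathcal L^v\langle x\rangle|+|\sigma^TD\langle x\rangle|\le CV .$$
So the supersolution property of $u_1$ gives (2.1). Where $V>2A\langle x\rangle$ we have $t<T$ and $u_1>h$, and there the subsolution property gives (2.2). Finally apply Lemma 3.2 with $c_0$ so large that $\tilde a\ge I$, and enlarge the constants $L$ and $N$ in the inequalities. $\square$

For the rest of this section we work in the setting given by Lemma 3.3 and drop the tildes. Fix $t_0\in(0,T)$; constants may now depend on $t_0$ and $V$. Define
$$M(R,t)=\max_{[t,T]\times B_R}w^+\quad(t\le T),\qquad M(R,t)=0\quad(t>T).$$
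The next lemma says that smallness of $w$ persists backwards in time on a smaller ball.

**Lemma 3.4** *Let $R$ be large and $\kappa(6R)\le R^{1/4}$. Then, with $\delta=c/\kappa(6R)$,*
$$M(R/2,t)\le M(R,t+\delta)+e^{-R},\qquad t\ge t_0 .$$

**Proof:** Let $k=\kappa(6R)$ and $t_1\in[t_0,T]$. Put
$$\chi(t,x)=\exp\{C_0R^2+4C_0(|x|^2-R^2)+C_1kR^2(t_1-t)\}.$$
If $C_1$ is large, then on $[t_0,t_1]\times B_R$ and for all $v$,
$$\mathcal L^v\chi+L|\sigma^TD\chi|<C_1kR^2\chi=-\chi_t .$$
The function $w-M(R,t_1)-\chi$ is nonpositive for $t=t_1$. By (2.4) it is also nonpositive for $|x|=R$. A positive maximum elsewhere would contradict (3.2). Hence $w\le M(R,t_1)+\chi$.

If $|x|\le R/2$ and $t_1-t\le C_0/(C_1k)$, then $\chi\le e^{-C_0R^2}\le e^{-R}$. $\square$

**Theorem 3.5** *Assume (H3.1), (H3.2) and $I_1(\kappa)=\infty$. Then the value function is the only solution of (3.1).*

**Proof:** We use Täcklind's iteration. The series $\sum_i1/\kappa(6\cdot2^i)$ diverges. Its terms with $\kappa(6\cdot2^i)>2^{i/4}$ have a finite sum, so we may discard them. Lemma 3.4 then provides radii $R_i'<R_i\le R_{i+1}'$ and times $\delta_i$ such that
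$$\sum_i\delta_i=\infty,\qquad\sum_ie^{-R_i}<\infty,\qquad M(R_i',t)\le M(R_i,t+\delta_i)+e^{-R_i}\quad(t\ge t_0).\tag{3.3}$$
Apply the last inequality for $i=j,j+1,\dots$ until the time passes $T$. This gives
$$M(R_j',t_0)\le\sum_{i\ge j}e^{-R_i}.$$
Letting $j\to\infty$ we get $w\le0$ for $t\ge t_0$. Since $t_0$ is arbitrary and $w$ is continuous, $u_1\le u_2$. Exchanging $u_1$ and $u_2$ gives equality. $\square$

For time-independent dynamics a larger ratio is allowed.

**Theorem 3.6** *Assume (H3.1), (H3.2) and $I_2(\kappa)=\infty$. If $b$ and $\sigma$ do not depend on $t$, then the value function is the only solution of (3.1). The functions $g$ and $h$ may depend on $t$.*

**Proof:** We need the following improvement of Lemma 3.4, which is proved afterwards.

**Lemma 3.7** *Suppose that $b$ and $\sigma$ do not depend on $t$. Let $R$ be large and $\kappa(12R)\le R^{0.01}$. Then, with $\delta=c\min\{1,\log R/\sqrt{\kappa(12R)}\}$,*
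$$M(R^{0.95},t)\le M(R,t+\delta)+e^{-R},\qquad t\ge t_0 .$$

Take $R_i=\exp((20/19)^i)$, so that $R_{i+1}^{0.95}=R_i$. Since
$$\int_{12R_i}^{12R_{i+1}}\frac{dr}{r\sqrt{\kappa(r)}}\le\frac{\log R_i}{19\sqrt{\kappa(12R_i)}},$$
the series $\sum_i\min\{1,\log R_i/\sqrt{\kappa(12R_i)}\}$ diverges. Its terms with $\kappa(12R_i)>R_i^{0.01}$ have a finite sum. After discarding them we have (3.3) again, and we conclude as in Theorem 3.5. $\square$

**Proof of Lemma 3.7** *Step 1: a function of two times.* Put
$$k=\max\{\kappa(12R),\log^2R\}\le R^{0.01},\qquad E=R^{1.96},\qquad\varepsilon=R^{-0.1},$$
$$\varrho(x)=(|x|^2+E)^{1/2},\qquad\tau(x)=\frac{c_1}{\sqrt k}\log\frac{R^2+E}{|x|^2+E},\qquad\delta=\frac{c_1\log R}{100\sqrt k}.$$
The constant $c_1\le\min\{1,t_0/4\}$ is fixed in Step 3. One may think of $\tau(x)$ as a lower bound for the time that a path of energy at most $E$ needs to reach $\partial B_R$ from $x$.

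We have $0\le\tau\le c_1$ on $B_R$, $\tau=0$ on $\partial B_R$, and $\tau\ge2\delta$ on $B_{R^{0.95}}$. On $B_R$,
$$|D\tau|\le|\sigma^TD\tau|\le2c_1/\varrho,\qquad|Tr(aD^2\tau)|\le C\sqrt k/\varrho^2.\tag{3.4}$$
The estimates (2.3) and (2.4) are available for both radii $2R$ and $R^{0.95}$.

Fix $t_1\in[t_0,T]$ and write $M=M(R,t_1)$. As in [6] we pass to logarithms. Let $F=\log(w-M)$ on $\{w>M\}$, and $f=(1+\varepsilon)^{-1}\log V\ge0$. By (3.2) and (2.1),
$$-F_t\le\sup_{v\in U}\{\mathcal L^vF+\tfrac12|\sigma^TDF|^2+L|\sigma^TDF|\},\tag{3.5}$$
$$-f_t\ge\mathcal L^vf+\tfrac{1+\varepsilon}2|\sigma^TDf|^2-L|\sigma^TDf|-N\quad\text{for every }v.\tag{3.6}$$

Choose $\omega\in C^2(-1/R,\infty)$ such that $\omega\ge0$, $\omega=0$ on $[0,\infty)$, and $\omega(\eta)\to\infty$ as $\eta\downarrow-1/R$. Set
$$\eta=t-s-2/R,\qquad\ell=t-t_1+\tau(x),\qquad\psi(\eta,\ell)=E\eta-R^3\big((\eta-\ell^+)^+\big)^3-\omega(\eta),$$
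$$\Psi(t,x,s,y)=F(t,x)-f(s,y)-R^3|x-y|^4+\psi(\eta,\ell)-R^{1.7}(t_1-t).$$
We consider $\Psi$ on the set where
$$t_0\le t\le t_1,\quad|x|\le R,\quad w(t,x)>M,\quad|x-y|\le1,\quad t_0/2\le s<t-1/R .$$
If this set is empty, then $w\le M$ on $[t_0,t_1]\times B_R$ and we are done. Otherwise $\Psi$ attains its maximum, because $\Psi\to-\infty$ when $w\downarrow M$ or $s\uparrow t-1/R$. We claim that
$$\max\Psi\le CR^{1.9}.\tag{3.7}$$

*Step 2: the boundary.* We may assume that the maximum is positive. At a maximum point $t<t_1$, by the definition of $M$. Since $F\le CR^2$, we also have there
$$|x-y|\le CR^{-1/4},\qquad\eta\le c_1+CR^{-1/3}.$$
In particular $|x-y|<1$ and $s>t_0/2$.

If $|x|=R$, then $\ell^+=0$. Using $F\le\log V$, (2.3) and (2.4), we get
$$\Psi\le C\varepsilon R^2+CR+CR^2\eta^+-R^3(\eta^+)^3\le CR^{1.9}.$$
So (3.7) follows once we exclude a positive maximum with $|x|<R$.

*Step 3: the interior.* Suppose there is such a maximum. If $\ell\le0$ there, replace $\ell^+$ by $0$ in $\psi$. This does not increase $\Psi$ and keeps its value at the point. Thus $\psi$ may be taken to be $C^2$ near the point. Put $H=\psi_\eta$ and $\lambda=\psi_\ell\ge0$ there. If $\lambda>0$, then $\eta>\ell>0$, so $\omega$ vanishes nearby. Hence
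$$\text{either}\quad\lambda=\psi_{\ell\ell}=0,\qquad\text{or}\quad H=E-\lambda\ \text{ and }\ |\psi_{\ell\ell}|=\sqrt{12R^3\lambda}.\tag{3.8}$$

Let $p$ and $P$ be the gradient and the Hessian of $\xi\mapsto R^3|\xi|^4$ at $x-y$. Then $\|P\|\le5R|p|^{2/3}$.

With $(s,y)$ frozen, $F$ is touched from above by a function whose time derivative, gradient and Hessian are
$$-(H+\lambda+R^{1.7}),\qquad p-\lambda D\tau,\qquad P-\psi_{\ell\ell}D\tau\otimes D\tau-\lambda D^2\tau .$$
With $(t,x)$ frozen, $f$ is touched from below by a function with the corresponding derivatives $-H$, $p$, $-P$.

Let $v$ attain the supremum in (3.5). Write $b=b(x,v)$, $\sigma=\sigma(x,v)$ and $z=\sigma^Tp$, so that $|z|\ge|p|$. The coefficients are the same at the times $s$ and $t$. Therefore
$$|\sigma(y,v)^Tp-z|\le CR^{-1/4}|z|,\qquad|b(y,v)-b|\le L .$$
Young's inequality gives, for any fixed $C$ and large $R$,
$$C(1+|z|+kR|z|^{2/3})\le\tfrac\varepsilon8|z|^2+R^{1.6},$$
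because $(kR)^{3/2}\varepsilon^{-1/2}\le R^{1.565}$. Thus (3.6) and (3.5) yield
$$H\ge\big(\tfrac12+\tfrac\varepsilon4\big)|z|^2+b\cdot p-R^{1.6},\tag{3.9}$$
$$H+\lambda+R^{1.7}\le\big(\tfrac12+\tfrac\varepsilon8\big)|z|^2+b\cdot p+R^{1.6}+J,\tag{3.10}$$
where
$$J=\lambda(|z|+|b|+L)|\sigma^TD\tau|+\tfrac12(\lambda^2+|\psi_{\ell\ell}|)|\sigma^TD\tau|^2+\tfrac12\lambda|Tr(aD^2\tau)| .$$

In the first case of (3.8), $J=0$. In the second case insert $H=E-\lambda$ in (3.9). Since $|b|\le C\varrho$ and $R^{1.6}\le E\le\varrho^2$, we obtain
$$\lambda+|z|^2\le C\varrho^2,$$
with $C$ independent of $c_1$. By (3.4), $J\le Cc_1\lambda+CR^{3/2}$. Now fix $c_1$ so that $Cc_1\le1$. In both cases $J\le\lambda+R^{1.6}$.

Subtracting (3.9) from (3.10) gives $R^{1.7}\le3R^{1.6}$, which is false for large $R$. This proves (3.7).

*Step 4: conclusion.* Let $|x|\le R^{0.95}$, $\max\{t_0,t_1-\delta\}\le t\le t_1$ and $w(t,x)>M$. Take $y=x$ and $s=t-\delta-2/R$. Then $\eta=\delta\le\ell$, so $\psi=E\delta\ge cR^{1.955}$. By (2.4) for the radius $R^{0.95}$, we have $f(s,x)\le C_0R^{1.9}$. So (3.7) gives
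$$F(t,x)\le CR^{1.9}-cR^{1.955}\le-R,$$
that is, $w(t,x)\le M+e^{-R}$. $\square$

## 4. Non-uniqueness of the viscosity solution when the integrals converge

In this section $g=h=\Phi=0$ and $U$ is a single point, so the value function is $0$. Every continuous nonnegative solution of
$$u_t+\mathcal Lu=0,\qquad u(T,\cdot)=0\tag{4.1}$$
solves (3.1), and so do its positive multiples. We obtain such solutions from a standard construction.

**Lemma 4.1** *Assume (H2.1) and $a\ge I$. Let $0\le\underline u\le\overline u$ be continuous on $[0,T]\times\mathbb R^n$. Suppose that $\underline u(T,\cdot)=0$, $\underline u_t+\mathcal L\underline u\ge0$ and $\overline u_t+\mathcal L\overline u\le0$. Then (4.1) has a continuous solution $u\ge\underline u$.*

**Proof:** Solve the equation in $[0,T]\times B_j$ with terminal and lateral data $\underline u$ (see [11], Chapter VII). By comparison, the solutions satisfy $\underline u\le u_j\le\overline u$. By the Krylov–Safonov estimate [10] they are equicontinuous on compact subsets of $[0,T)\times\mathbb R^n$.

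On $[0,T]\times B_1(x_0)$, compare $u_j$ with $C|x-x_0|^2+C'(T-t)$, where $C$ bounds $\overline u$ there and $C'$ is large. This gives $u_j(t,x_0)\le C'(T-t)$, uniformly in large $j$ and locally uniformly in $x_0$. Hence a subsequence converges locally uniformly on $[0,T]\times\mathbb R^n$, and the limit solves (4.1). $\square$

**Proposition 4.2** *Let $n\ge1$ and $I_1(\kappa)<\infty$. There is $\sigma(t,x)$ such that (H2.1) and (H2.2) hold with $b=0$, and (4.1) has a nonzero nonnegative solution.*

**Proof:** It suffices to treat $n=1$, since the other coordinates can be independent Brownian motions. Put
$$\beta(r)=\inf_{r'\ge0}\{\sqrt{\kappa(r')}+|r-r'|\}.$$
This function is nondecreasing and $1$-Lipschitz, and $1\le\beta\le\sqrt\kappa$. Also $\beta(r)\ge\min\{\sqrt{\kappa(r/2)},r/2\}$, so $I_1(\beta^2)<\infty$.

Choose $G_0$ so large that $\beta(\sqrt{G_0})^2\ge2$ and
$$\mu:=\frac1T\int_{G_0}^\infty\frac{dG}{G\,\beta(\sqrt G)^2}\le\frac1{2(1+T)} .$$
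Let $G'=\mu G\beta(\sqrt G)^2$ with $G(0)=G_0$. Then $G(t)$ and $G'(t)$ tend to infinity as $t\uparrow T$. Define
$$\phi(t,x)=\frac1{\sqrt{1+t}}\exp\Big(\frac{x^2}{2(1+t)}-G(t)\Big),\qquad q=\frac{\phi_{xx}}\phi=\frac{1+t+x^2}{(1+t)^2},$$
$$S=\Big(1+\frac{2G'}q\Big)^{1/2},\qquad\sigma=\min\{\beta(|x|),S\}.$$
Setting $\phi(T,x)=0$ and $\sigma(T,x)=\beta(|x|)$ makes $\phi$ and $\sigma$ continuous up to $t=T$. We have $|S_x|\le S/\langle x\rangle$, which is bounded where $S\le\beta$. So (H2.1) and (H2.2) hold.

A direct computation gives
$$\phi_t+\tfrac12\sigma^2\phi_{xx}=\tfrac12(\sigma^2-S^2)\,q\,\phi\le0 .$$
Where $\phi>1$ we have $x^2>2(1+t)G$, and therefore
$$S^2\le1+(1+T)\frac{G'}G\le1+\tfrac12\beta(\sqrt G)^2\le\beta(|x|)^2 .$$
So $\sigma=S$ on $\{\phi>1\}$, and $\phi$ solves the equation there. Apply Lemma 4.1 with $\underline u=(\phi-1)^+$ and $\overline u=\phi$. $\square$

In the next example the second space variable takes over the role of time.

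**Proposition 4.3** *Let $n\ge2$ and $I_2(\kappa)<\infty$. There are $b(x)$ and $\sigma(x)$, independent of $t$, such that (H2.1) and (H2.2) hold and (4.1) has a nonzero nonnegative solution.*

**Proof:** It suffices to treat $n=2$. Denote the coordinates by $(x,y)$.

We first regularize $\kappa$. For $r\ge1$ define $\beta$ by
$$\frac1{\beta(r)}=2\int_{1/2}^\infty\frac{\kappa(\rho)^{-1/2}}{\cosh\big(\frac14\log(r/\rho)\big)}\,\frac{d\rho}\rho .$$
Restricting the integral to $[r/2,r]$ gives $\beta^2\le\kappa$. Restricting it to $[1/2,1]$ gives $\beta\le Cr^{1/4}$. Dominated convergence, differentiation under the integral and Fubini's theorem give, in turn,
$$\beta(r)\to\infty,\qquad r|\beta'|+r^2|\beta''|\le C\beta,\qquad\tau(x):=\int_x^\infty\frac{dr}{r\beta(r)}<\infty .$$
Put $m(x)=5x/\beta(x)$. Then $m\to\infty$ and $m/x\to0$ as $x\to\infty$, and $m'$, $m''$ are bounded.

Next we define the coefficients. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take $x_0$ large and let $F'(x)=\vartheta(x/x_0)m(x)$. Then $F'^2+|F''|\le x^2/2$ on $\mathbb R$. On $\mathcal D=\{x\ge2x_0,\ |y|\le m(x)/2\}$ set
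$$S=\left(\frac{x^2+y^2-m^2-m'}{(m-y)^2+m'}\right)^{1/2},\qquad\zeta=\vartheta\Big(\frac x{2x_0}\Big)\Big(1-\vartheta\Big(\frac{4|y|}m\Big)\Big).$$
Let $A=1+\zeta^2S^2$ on $\mathcal D$ and $A=1$ elsewhere. Define
$$b(x,y)=(y,x),\qquad\sigma=\operatorname{diag}(\sqrt A,1).$$

In $S^2$ the numerator lies between $x^2/2$ and $2x^2$, and the denominator between $m^2/5$ and $3m^2$. Hence $A\le1+\frac25\beta^2\le\kappa(x)$ on $\mathcal D$, which gives (H2.2). Moreover $|DS|\le CS/m$ and $|D\zeta|\le C/m$. So $|D(\zeta S)|\le C\beta^2/x\le C$, which gives (H2.1).

For $\phi=\exp(F(x)-xy)$ we compute
$$\frac{2\mathcal L\phi}\phi=(A-1)\big((F'-y)^2+F''\big)-\big(x^2+y^2-F'^2-F''\big).$$
Thus $\mathcal L\phi\le0$ everywhere, and $\mathcal L\phi=0$ where $\zeta=1$.

It remains to find a subsolution. Let $\chi=T-t-y^2-\Lambda\tau(x)$, with a constant $\Lambda$. In the strip $|y|\le\sqrt T$ we have $\zeta=1$ for large $x$. Since $b+aD\log\phi=(y+A(m-y),0)$ there,
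$$\frac{(\partial_t+\mathcal L)(\phi\chi)}\phi=-2-\Lambda\Big[\tfrac12A\tau''+\big(y+A(m-y)\big)\tau'\Big].$$
As $x\to\infty$ in the strip, $A\sim x^2/m^2$, $\tau'=-m/(5x^2)$ and $A\tau''\to0$. So the bracket tends to $-1/5$, uniformly in $y$.

Choose $x_1$ so that, in the strip, $\zeta=1$ and the bracket is at most $-1/10$ for $x\ge x_1$. Then choose $\Lambda\ge20$ with $\Lambda\tau(x_1)>T$. Let $\underline u=\phi\chi^+$ for $x\ge x_1$, and $\underline u=0$ otherwise. This is a continuous nonzero subsolution which vanishes at $t=T$. Apply Lemma 4.1 with $\overline u=T\phi$. $\square$

We can now answer the question of the Introduction.

**Theorem 4.4** *Fix $n\ge1$, $\gamma<1$ and a nondecreasing $\kappa\ge1$.*

*(a) The value function is the only solution of (3.1) for all data satisfying (H3.1) and (H3.2) if and only if $I_1(\kappa)=\infty$.*

*(b) Let $n\ge2$. The value function is the only solution of (3.1) for all such data with $b$ and $\sigma$ independent of $t$ if and only if $I_2(\kappa)=\infty$.*

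**Proof:** Sufficiency is given by Theorems 3.5 and 3.6. For necessity, apply Proposition 4.2 or 4.3 to $\tilde\kappa$, and transport the example by $\Xi^{-1}$ using Lemma 3.2. $\square$

**Example 4.5** Let $\kappa(r)=\log^\theta(e+r)$ with $\theta\ge0$, let $n\ge2$, and assume (H3.1) and (H3.2).

- If $\theta\le1$, the solution is always unique.
- If $1<\theta\le2$, it is unique when $b$ and $\sigma$ do not depend on time, but uniqueness can fail when they do.
- If $\theta>2$, uniqueness can fail even for time-independent data.

## Appendix

Here we prove Proposition 2.1. Throughout, (H2.1)–(H2.3) hold, $R$ is large and $k=\kappa(6R)\le R^{1/4}$.

The first lemma spreads a large value of $V$ from a point to a small ball. It uses the method of Ishii and Lions [9], with the reflection of Lindvall and Rogers [12].

**Lemma A.1** *Let $0<\rho\le1$, $|x_1|\le R+1$, $0<t_1\le T$ and $m=V(t_1,x_1)\ge R^{N+1}$. Suppose that $V\le4m$ on $Q=[t_1,\min\{t_1+\rho,T\}]\times B_\rho(x_1)$. Then $V(t_1,\cdot)\ge m/2$ on $B_\varepsilon(x_1)$, where $\varepsilon=\rho^2/(16R^2)$.*

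**Proof:** By (H2.3), $t_1<T$. Put $\Lambda=R/\rho$ and
$$\varphi(t,x,y)=\Lambda|x-y|^{1/2}+\frac{16}{\rho^2}|x-x_1|^2+\frac4\rho(t-t_1).$$
It suffices to show that
$$\frac{V(t,x)-V(t,y)}m-\varphi(t,x,y)\le\frac14\quad\text{for }(t,x),(t,y)\in Q,$$
because we can then take $(t,x)=(t_1,x_1)$.

Suppose this fails. After adding a small multiple of $1/(t-t_1)$ to $\varphi$, the left side has a maximum larger than $1/4$ at a point with $t>t_1$. At that point $V(t,x)>m/4$, so $t<T$ and (2.2) holds near $(t,x)$. Also $\varphi<4$, so that
$$t<t_1+\rho,\qquad|x-x_1|<\rho/2,\qquad0<\delta:=|x-y|<16/\Lambda^2<\rho/2 .$$
Hence the point is interior.

By Theorem 8.3 of [4], for every $\varepsilon'>0$ there are a limiting superjet $(p_1,D_x\varphi,X)$ of $V/m$ at $(t,x)$ and a limiting subjet $(p_2,-D_y\varphi,Y)$ at $(t,y)$ with
$$p_1-p_2=\varphi_t\le\frac4\rho,\qquad\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le D^2\varphi+\varepsilon'(D^2\varphi)^2 .$$
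Let $v$ attain the supremum in (2.2), and use the same $v$ in (2.1). Write $\sigma_x,a_x$ and $\sigma_y,a_y$ for the coefficients at the two points. Subtracting the two inequalities gives
$$0\le\tfrac12Tr(a_xX-a_yY)+CR\big(\Lambda\delta^{-1/2}+\rho^{-1}\big).\tag{A.1}$$

Let $\xi=(x-y)/\delta$, and let $e$ be the unit vector in the direction of $\sigma_y^Ta_y^{-1}\xi$. Since $a_y\ge I$, we have $\sigma_ye=l\xi$ with $l\ge1$. The matrix $O=I-2ee^T$ is orthogonal. Put
$$\Sigma=\sigma_x-\sigma_yO=\sigma_x-\sigma_y+2l\,\xi e^T .$$
Then $|\Sigma^T\xi|\ge2-L\delta\ge1$ and $|(I-\xi\xi^T)\Sigma|\le L\delta$. The Hessian of $\Lambda|\cdot|^{1/2}$ at $x-y$ is
$$\Lambda\delta^{-3/2}\big(-\tfrac14\xi\xi^T+\tfrac12(I-\xi\xi^T)\big).$$
Test the matrix inequality on the columns of $\binom{\sigma_x}{\sigma_yO}$ and sum. If $\varepsilon'$ is small enough, uniformly in $v$, we obtain
$$Tr(a_xX-a_yY)\le-\tfrac18\Lambda\delta^{-3/2}+CR^2\rho^{-2}.$$
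With (A.1) this gives $1\le CR\delta+C\Lambda\delta^{3/2}\le C/R$, which is false for large $R$. $\square$

The second lemma spreads the lower bound from the small ball to distant points. Its barrier, and the weighted maximum used after it, are devices of Krylov and Safonov [10]. What matters here is that $k$ appears only in the last term.

**Lemma A.2** *Let $|x_1|\le R+1$, $0<\varepsilon\le1$ and $V(t_1,\cdot)\ge m/2>0$ on $B_\varepsilon(x_1)$. Then for $y\in B_R$ and $0<s<t_1$,*
$$\log m\le\log V(s,y)+C\Big(1+\frac{|y-x_1|^2}{t_1-s}+R^2(t_1-s)+k^2\log\big(1+T\varepsilon^{-2}\big)\Big).$$

**Proof:** For $s\le t\le t_1$ put
$$r(t)=\sqrt{\varepsilon^2+t_1-t}+2|y-x_1|\frac{t_1-t}{t_1-s},\qquad\Gamma(t)=C_1\int_t^{t_1}\Big(r'^2+R^2+\frac{k^2}{r^2}\Big),$$
$$\theta=1-\frac{|x-x_1|^2}{r(t)^2},\qquad\phi=\frac m2e^{-\Gamma}\theta^2 .$$
The region $\{\theta\ge0\}$ lies in $[s,t_1]\times B_{6R}$. Fix $v$. Where $\theta>0$, let $z=|\sigma^TD\phi|/\phi$, so that $z\ge2|D\theta|/\theta$. Then
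$$|\theta_t|\le|r'||D\theta|,\qquad\frac1\theta\le1+\frac{rz}4,\qquad\frac{Tr(aD^2\phi)}{2\phi}=\frac{z^2}4-\frac{2\,Tr\,a}{r^2\theta}.$$
Therefore
$$\frac{-\phi_t-\mathcal L^v\phi+L|\sigma^TD\phi|+N\phi}\phi\le\Gamma'-\frac{z^2}4+C\Big(|r'|+R+\frac kr\Big)z+\frac{Ck}{r^2}+N .$$
The right side is negative if $C_1$ is large.

We have $\phi\le V$ at $t=t_1$ and on $\{\theta=0\}$. If $\phi/V$ had a maximum larger than $1$ in the region, a multiple of $\phi$ would touch $V$ from below, contradicting (2.1). So $\phi\le V$.

Finally $\theta(s,y)\ge3/4$, and evaluating $\Gamma(s)$ gives the stated bound. $\square$

**Proof of Proposition 2.1** For $t\le t'\le T$ let $\Delta(t',x')=\max\{t'-t,|x'-x|\}$. Let $(t_1,x_1)$ maximize $(1-R\Delta)^RV$ over $\{\Delta\le1/R\}$. Put $m=V(t_1,x_1)$ and $\mu=1-R\Delta(t_1,x_1)\in(0,1]$. Then
$$\log V(t,x)\le\log m-R\log(1/\mu).\tag{A.2}$$
If $m<R^{N+1}$, then (2.3) follows at once, because $V\ge1$ and $R^2(t-s)\ge R$.

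Otherwise take $\rho=\mu/R^2$. On the cylinder $Q$ of Lemma A.1 we have $1-R\Delta\ge\mu(1-1/R)$. Hence $V\le(1-1/R)^{-R}m\le4m$ on $Q$. So Lemmas A.1 and A.2 apply with $\varepsilon=\mu^2/(16R^6)$. Since $t-s\le t_1-s\le2(t-s)$ and $k^2\le R^{1/2}$, they give
$$\log m\le\log V(s,y)+C\Big(\frac{|x-y|^2}{t-s}+R^2(t-s)\Big)+CR^{1/2}\big(\log R+\log(1/\mu)\big).$$
For large $R$, the term containing $\log(1/\mu)$ is absorbed by the last term of (A.2). Also $R^{1/2}\log R\le R\le R^2(t-s)$. This proves (2.3). $\square$

## Reference

[1] D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa, 22(1968), pp. 607-694.

[2] D. G. Aronson & P. Besala, Uniqueness of positive solutions of parabolic equations with unbounded coefficients, Colloq. Math., 18(1967), pp. 125-135.

[3] G. Barles, R. Buckdahn & E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, Stochastics and Stochastics Reports, 60(1997), pp. 57-83.

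[4] M. G. Crandall, H. Ishii & P. L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc., 27(1992), pp. 1-67.

[5] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng & M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, Ann. Probab., 25(1997), pp. 702-737.

[6] L. C. Evans & H. Ishii, A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities, Ann. Inst. H. Poincaré Anal. Non Linéaire, 2(1985), pp. 1-20.

[7] G. Grillo, M. Muratori, T. Petitt & N. Simonov, A porous medium equation with rough weights: sharp Widder theory, arXiv:2506.08159.

[8] K. Ishige & M. Murata, Uniqueness of nonnegative solutions of the Cauchy problem for parabolic equations on manifolds or domains, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 30(2001), pp. 171-223.

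[9] H. Ishii & P. L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, J. Differential Equations, 83(1990), pp. 26-78.

[10] N. V. Krylov & M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Izv. Akad. Nauk SSSR Ser. Mat., 44(1980), pp. 161-175.

[11] G. M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.

[12] T. Lindvall & L. C. G. Rogers, Coupling of multidimensional diffusions by reflection, Ann. Probab., 14(1986), pp. 860-872.

[13] M. Murata, Non-uniqueness of the positive Cauchy problem for parabolic equations, J. Differential Equations, 123(1995), pp. 343-387.

[14] S. Täcklind, Sur les classes quasianalytiques des solutions des équations aux dérivées partielles du type parabolique, Nova Acta Soc. Sci. Upsal. (4), 10(1936), pp. 1-57.

[15] A. Tychonoff, Théorèmes d'unicité pour l'équation de la chaleur, Mat. Sbornik, 42(1935), pp. 199-216.

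[16] D. V. Widder, Positive temperatures on an infinite rod, Trans. Amer. Math. Soc., 55(1944), pp. 85-95.

[17] Z. Wu & Z. Yu, Dynamic programming principle for one kind of stochastic recursive optimal control problem and Hamilton-Jacobi-Bellman equation, SIAM J. Control Optim., 47(2008), pp. 2616-2641. Statement numbers refer to the arXiv version of April 2007.
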